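\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\fA}{\mathfrak A}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Necessary and Sufficient Conditions for Global Mean-Square Stability of Continuous-Time Stochastic Model Predictive Control}
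\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"u, Ma and Zuazua introduced a stochastic model predictive control (SMPC) scheme in which a nonlinear stochastic differential equation is sampled periodically and driven by the optimal control of its linearization. For locally Lipschitz coefficients that vanish and are differentiable at the origin, we characterize global exponential stability of this scheme in the $p$-th moment, for every $p>0$. The criterion consists of stability of the linearized closed loop, absence of closed invariant sets that avoid the origin, and a finite-time moment condition.

The moment condition is automatic under a dissipativity condition at infinity. Suppose also that the diffusion coefficient is linear or independent of the control, and that its flows can bring every state near the origin. Then local, global and linearized mean-square stability are equivalent. With an arbitrarily small random dither in the control, no condition on the noise is needed. The scheme then globally stabilizes, in mean square, every system of this dissipative class whose linearization is stabilizable and which some control can bring near the origin from each state with positive probability. Both requirements are necessary for it to do so. It suffices that the prediction horizon exceed an explicit threshold, and neither the sampling period nor the nonlinearity has to be small.

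We also show that the local mean-square theorem in the first version of the paper of L\"u, Ma and Zuazua is false as stated.
\end{abstract}

\section{Introduction}

{\it Model predictive control} (MPC) builds a feedback from a sequence of finite-horizon optimal control problems, each started at the latest measurement. Its stability theory is mature for deterministic systems \cite{GP}. {\it Stochastic model predictive control} (SMPC) has been studied mostly in discrete time \cite{Mesbah}. In continuous time, Mahmood and Mhaskar \cite{MM} obtained stability in probability from a stochastic control Lyapunov function, and Wei and Lecchini-Visintini \cite{WL} treated instantaneous receding horizon control of systems with linear growth.

L\"u, Ma and Zuazua \cite{LMZ} proposed a scheme that uses only the linearization of the stochastic differential equation (SDE), following the deterministic analysis of Veldman and Zuazua \cite{VZ}. They state three mean-square stability theorems, each requiring a large gap $T-\tau$ between the prediction horizon and the sampling period, or a well chosen terminal cost. The first two concern linear systems and small Lipschitz perturbations of them. The third, \cite[Theorem 2.3]{LMZ}, asserts local mean-square exponential stability for smooth coefficients of polynomial growth. That assertion is false: Example \ref{ex:counter} satisfies its hypotheses, yet no control keeps the second moment bounded from any nonzero initial state. Our references are to the first arXiv version of \cite{LMZ}. The citations in \cite{QL} suggest that a revision exists, which we have not seen.

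The later results we know for strongly nonlinear systems of this kind discard the paths that leave a ball. Qiu and Liu \cite[Theorem 2.3]{QL} study the same scheme with measurement noise and polynomial growth, and bound the second moment before exit and the exit probability. Sun, Wang, Zhou, Lin and Mao \cite{SWZLM} prove stability with high probability for sample-and-hold feedback under fast sampling. Moment estimates over all paths are available for sample-and-hold feedback designed for the nonlinear system, with a bound on the sampling period \cite{FFMXY}. This leaves open when the scheme of \cite{LMZ} stabilizes a strongly nonlinear system in mean square.

We study this question for the original scheme and for a variant with a random dither of size $\eps>0$. Throughout, the coefficients are locally Lipschitz, and they vanish and are differentiable at the origin. Our contributions are the following.
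\begin{enumerate}[(i)]
\item We give necessary and sufficient conditions for global exponential stability in the $p$-th moment, for each $p>0$, with no a priori growth assumption (Theorem \ref{th:criterion}).
\item For systems that are dissipative at infinity (Assumption \ref{A3}), we reduce these conditions to conditions on the coefficients (Theorem \ref{th:diss} and Corollary \ref{cor:main}). Without dither, a controllability condition on the noise (Assumption \ref{A4}) makes global mean-square stability equivalent to that of the linearized closed loop. With dither, suitable horizons exist if and only if the linearization is stabilizable and the origin is accessible by some control. The nonlinearity may be large and may grow exponentially.
\item We remove the gap condition. If the linearization is stabilizable, the linearized closed loop is mean-square stable for all $T\ge T_0$ and all $\tau\in(0,T]$, with $T_0$ explicit (Theorem \ref{th:linear}). We also find the optimal exponents in the estimates before exit, with no growth condition (Theorem \ref{th:local}).
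\end{enumerate}
Example \ref{ex:noise} confirms the conjecture in \cite[Section 4]{LMZ} that noise can stabilize SMPC almost surely.

Several ideas come from earlier work. Moment Lyapunov exponents were developed by Arnold \cite{Arnold}. Their role in exit estimates is known from Baxendale \cite{Bax}, and stability in the first approximation from Khasminskii \cite{Kha}. The closest precedent for (i) is the principle that a negative Lyapunov exponent and accessibility imply almost sure convergence. It was proved by Bena\"im and Strickler \cite{BS} for switched vector fields and by F\"oldes and Stacy \cite{FS} for general Markov processes. Our almost sure statements are of that type; the moment statements also require control of rare large excursions. For this we combine uniform transience \cite{MT} with Datko's summation argument \cite{Datko}. Stabilization by noise is classical \cite{Mao}, and noise has been injected on purpose to overcome obstructions to global stabilization \cite{NTWY,Ela}. Waiting for the state to reach the domain of a local controller is the idea of \cite{OGY}. Our Riccati estimate is in the spirit of \cite{LR,GQ}; exponential convergence itself is known \cite{SWY,LMZ}.

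Section 2 describes the scheme and states the results. Section 3 collects preliminary lemmas, and Section 4 discusses open problems. The proofs are in the Appendix.

We use the following notation. The pair $(W,\beta)$ is a standard Brownian motion in $\R^d\times\R^m$, with its augmented filtration $(\mathcal F_t)$. The case of \cite{LMZ} is $d=1$. Sums over $j$ run from $1$ to $d$, matrices carry the spectral norm, and $K$ denotes a constant that may change between occurrences and does not depend on the initial state or on time.

\section{Formulation of the problem and main results}

\subsection{Stochastic Model Predictive Control}

The {\it control system} is
\begin{equation}\label{sys}
dY=b(Y,u)\,dt+\sum_j\sigma_j(Y,u)\,dW_j,\qquad Y(0)=x\in\R^n .
\end{equation}
The next assumption is in force throughout the paper.

\begin{assumption}\label{A1}
The maps $b,\sigma_j:\R^n\times\R^m\to\R^n$ are locally Lipschitz, vanish at $(0,0)$ and are differentiable at $(0,0)$.
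\end{assumption}

A control is {\it admissible} if it is progressively measurable and its paths are almost surely locally bounded. It determines a unique solution $Y^{x,u}$ up to explosion. After explosion the solution lies in no subset of $\R^n$, and we set $|Y^{x,u}|=\infty$.

Write
$$b=Ay+Bu+\rho_0,\qquad \sigma_j=C_jy+D_ju+\rho_j,\qquad \rho:=|\rho_0|+\sum_j|\rho_j|=o(|y|+|u|).$$
The {\it plant model} is the linearization
\begin{equation}\label{plant}
dX=(AX+Bu)\,dt+\sum_j(C_jX+D_ju)\,dW_j .
\end{equation}

\begin{assumption}\label{A2}
The plant model is $L^2$-stabilizable: some constant linear feedback gives $\E\int_0^\infty|X|^2dt<\infty$ for every initial state.
\end{assumption}

\begin{definition}
The origin is {\it accessible} if for all $x\in\R^n$ and $\delta>0$ some admissible control satisfies $\PP(|Y^{x,u}(t)|<\delta\text{ for some }t\ge0)>0$.
\end{definition}

Accessibility is necessary for global stabilization by admissible controls of any kind.

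\subsection{SMPC algorithm}

Fix symmetric weights $Q>0$, $R>0$, $G\ge0$ and horizons $0<\tau\le T$. For a symmetric matrix $\Pi\ge0$ put
\begin{align*}
\cQ(\Pi)&=\Pi A+A^\top\Pi+\sum_jC_j^\top\Pi C_j+Q,& \cS(\Pi)&=B^\top\Pi+\sum_jD_j^\top\Pi C_j,\\
\cR(\Pi)&=R+\sum_jD_j^\top\Pi D_j,& \cK(\Pi)&=-\cR(\Pi)^{-1}\cS(\Pi).
\end{align*}
The optimal gain of the linear-quadratic problem with horizon $T$ is $\Theta(t)=\cK(\Sigma(T-t))$, where
\begin{equation}\label{riccati}
\dot\Sigma=\cQ(\Sigma)-\cS(\Sigma)^\top\cR(\Sigma)^{-1}\cS(\Sigma),\qquad \Sigma(0)=G.
\end{equation}
Fix $\eps\ge0$ and let $a(y)=\eps\min\{|y|^2,1\}$. For $k=0,1,\dots$ the algorithm proceeds as follows.
\begin{enumerate}[(1)]
\item {\bf Measurement.} Observe $Y_k:=Y(k\tau)$.
\item {\bf Prediction.} Run \eqref{plant} from $X(k\tau)=Y_k$ with the feedback $\Theta(t-k\tau)X(t)$.
\item {\bf Control application.} For $t\in[k\tau,(k+1)\tau)$, apply to \eqref{sys} the control
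\begin{equation}\label{control}
u(t)=\Theta(t-k\tau)X(t)+a(Y_k)\big(\beta(t)-\beta(k\tau)\big).
\end{equation}
\end{enumerate}
For $\eps=0$ this is Algorithm 1 of \cite{LMZ}. As there, the plant model is driven by the same $W$ as the control system. The last term in \eqref{control} is the {\it dither}; it uses no information about the nonlinearity. From now on, $(Y,u)$ without superscripts denotes this closed loop. The samples $(Y_k)$ form a time-homogeneous Markov chain.

\begin{definition}
Let $p>0$. The scheme is {\it globally $p$-stable} if there are $K,\mu>0$ such that
\begin{equation}\label{stable}
\E|Y(t)|^p\le Ke^{-\mu t}|x|^p,\qquad t\ge0,
\end{equation}
for all $x$. It is {\it locally $p$-stable} if this holds for all $x$ near $0$. A {\it trap} is a nonempty closed set $F\subset\R^n$ with $0\notin F$ such that $\PP(Y(\tau)\in F)=1$ whenever $x\in F$.
\end{definition}

Thus $2$-stability is mean-square exponential stability, with no stopping or conditioning.

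\subsection{Statements of the main results}

Let $\Phi$ be the fundamental matrix of the linearized closed loop,
$$d\Phi=\big(A+B\Theta(t\bmod\tau)\big)\Phi\,dt+\sum_j\big(C_j+D_j\Theta(t\bmod\tau)\big)\Phi\,dW_j,\qquad\Phi(0)=I.$$
Its {\it moment Lyapunov exponent} is
$$\Lambda(p)=\lim_{k\to\infty}\frac{\log\E|\Phi(k\tau)|^p}{k\tau},\qquad p>0.$$
The limit exists by subadditivity. It is finite, since $\E|\Phi(k\tau)|^p\ge(\E|\Phi(\tau)^{-1}|^p)^{-k}$. By H\"older's inequality, $\Lambda$ is convex, hence continuous, and $\Lambda(p)/p$ is nondecreasing. We write $\lambda_0=\lim_{p\downarrow0}\Lambda(p)/p$; this is the top Lyapunov exponent.

\subsubsection{Receding Horizon Control: the Linearized Closed Loop}

Under Assumption \ref{A2}, let $P>0$ be the stabilizing solution of the algebraic Riccati equation (Section \ref{sec:ric}), and let $\Theta_\infty=\cK(P)$. Define
\begin{gather*}
\kappa=\lambda_{\min}(P^{-1/2}QP^{-1/2}),\qquad g=|P^{-1/2}GP^{-1/2}-I|,\\
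M=\frac{|\cR(P)|\,|P|^2}{\lambda_{\min}(P)\lambda_{\min}(R)^2}\Big(|B|+\sum_j|D_j|\,|C_j+D_j\Theta_\infty|\Big)^2,\qquad T_0=\frac{Mg^2}{\kappa^2}.
\end{gather*}

\begin{theorem}[No horizon gap]\label{th:linear}
Under Assumption \ref{A2},
$$\Lambda(2)\le-\kappa+Mg^2\min\Big\{e^{-2\kappa(T-\tau)},\frac1{2\kappa T}\Big\}.$$
In particular, $\Lambda(2)\le-\kappa/2$ whenever $T\ge T_0$ and $0<\tau\le T$.
\end{theorem}

\subsubsection{Stochastic Model Predictive Control: Local Behavior}

Even local mean-square stability cannot be decided from the linearization and a growth bound.

\begin{example}\label{ex:counter}
Let $n=m=d=1$, $b(y,u)=y+\sin u$ and $\sigma(y,u)=y$. The second derivatives are bounded, and the feedback $u=-2X$ stabilizes the plant model. So the hypotheses of \cite[Theorem 2.3]{LMZ} hold. With $\Psi(t)=e^{t/2+W(t)}$, every admissible control gives
$$Y^{x,u}(t)=\Psi(t)\Big(x+\int_0^t\Psi(s)^{-1}\sin u(s)\,ds\Big).$$
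The integral $J=\int_0^\infty\Psi^{-1}ds$ is almost surely finite. Replacing $W(t)$ by $W(t)+\ell\min\{t,1\}$ gives an equivalent law, and the shifted integral tends to $0$ as $\ell\to\infty$. Hence $\PP(J<|x|/2)>0$ for $x\ne0$. On this event $|Y^{x,u}(t)|\ge|x|\Psi(t)/2\to\infty$. By Fatou's lemma, $\E|Y^{x,u}(t)|^p\to\infty$ for every $p>0$, every $x\neq0$ and every admissible control.
\end{example}

The proof in \cite{LMZ} applies It\^o's formula to the state stopped on a sphere and then drops the indicator of non-exit from the negative term. The stopped paths do not decay. The correct local statement involves
$$\zeta_r=\inf\{t\ge0:|Y(t)|+|u(t)|\ge r\}.$$

\begin{theorem}[Optimal estimates before exit]\label{th:local}
Let $p>0$ and $\eps\ge0$.
\begin{enumerate}[(i)]
\item If $0<\mu<-\Lambda(p)$, there are $r_0,K>0$ such that, for $|x|<r_0$ and $0<r\le r_0$,
\begin{align}
\E\sup_{t<\zeta_{r}}e^{\mu t}\big(|Y(t)|+|u(t)|\big)^p&\le K|x|^p,\label{killed}\\
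\PP(\zeta_r<\infty)&\le K(|x|/r)^p.\label{exit}
\end{align}
\item If $\E[\one_{\{t<\zeta_r\}}|Y(t)|^p]\le Ke^{-\mu t}|x|^p$ for some $r,K,\mu$, all $t$ and all small $x$, then $\mu\le-\Lambda(p)$. If \eqref{exit} holds for some $r_0,K$ in the range stated in (i), then $\Lambda(p)\le0$.
\end{enumerate}
\end{theorem}

For exact measurements, this sharpens \cite[Theorem 2.3]{QL}, which takes $p=2$ and assumes polynomial growth and a common quadratic Lyapunov function.

\subsubsection{Stochastic Model Predictive Control: the General Criterion}

\begin{theorem}[Characterization of global stability]\label{th:criterion}
Let $p>0$ and $\eps\ge0$. The scheme is globally $p$-stable if and only if the following three conditions hold.
\begin{enumerate}
\item[\rm(C1)] $\Lambda(p)<0$.
\item[\rm(C2)] There is no trap.
\item[\rm(C3)] There are $K>0$ and an integer $N\ge1$ such that
$$\E|Y(t)|^p\le K|x|^p\quad(x\in\R^n,\ 0\le t\le\tau),\qquad\limsup_{|x|\to\infty}\frac{\E|Y(N\tau)|^p}{|x|^p}<1 .$$
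\end{enumerate}
If $\eps>0$, the equivalence remains true with {\rm(C2)} replaced by accessibility of the origin. Moreover, global $p$-stability implies that, for every $x$,
\begin{equation}\label{as}
\limsup_{t\to\infty}\frac1t\log|Y(t)|\le\lambda_0<0\quad\text{almost surely}.
\end{equation}
\end{theorem}

Condition (C2) is purely qualitative. It is all that is needed at intermediate distances from the origin, where the plant model may be a very poor predictor.

\subsubsection{Stochastic Model Predictive Control: Dissipative Case}

For $q\ge2$ and a symmetric matrix $H>0$, set
$$\Gamma_q(y,u)=2\ip{Hy}{b(y,u)}+(q-1)\sum_j\ip{H\sigma_j(y,u)}{\sigma_j(y,u)}.$$

\begin{assumption}[Dissipativity of order $q$]\label{A3}
There are $q\ge2$ and $H>0$ such that, for every $\eta>0$, some $\alpha\ge1$ and $K_\eta$ satisfy
$$\Gamma_q(y,u)\le K_\eta-\alpha\big(|y|^2-\eta|u|^2\big),\qquad (y,u)\in\R^n\times\R^m.$$
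\end{assumption}

This places no restriction on bounded sets. It holds for every $q$ if $b=f(y)+\tilde f(y,u)$, where $f$ is continuous, $\ip{Hy}{f(y)}/|y|^2\to-\infty$ as $|y|\to\infty$, and $\tilde f$ and the $\sigma_j$ grow at most linearly. Indeed, then $\Gamma_q\le2\ip{Hy}{f(y)}+K(1+|y|^2+|u|^2)$, and one takes $\alpha=\max\{1,K/\eta\}$.

\begin{assumption}[The noise reaches the origin]\label{A4}
The $\sigma_j$ are all linear in $(y,u)$, or all independent of $u$. For all $x$ and $\delta>0$ there is a step function $v:[0,1]\to\R^d$ such that the solution of
\begin{equation}\label{noiseode}
\dot y=\sum_jv_j\,\sigma_j(y,\Theta(0)y),\qquad y(0)=x,
\end{equation}
exists on $[0,1]$ and satisfies $|y(1)|<\delta$.
\end{assumption}

\begin{remark}
Assumption \ref{A4} does not require the noise to be strong. It holds in each of the following cases.
\begin{enumerate}[(a)]
\item $n=d=1$, $\sigma=\sigma(y)$, and $\sigma(y)\ne0$ for $y\neq0$.
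\item $d=1$, $\sigma$ is linear, and $C+D\Theta(0)$ or its negative is Hurwitz.
\item The $\sigma_j$ are linear and the matrices $C_j+D_j\Theta(0)$ generate the full matrix Lie algebra, as generic $d$-tuples do for $d\ge2$. Products of their exponentials then give every matrix of positive determinant, including $e^{-s}I$.
\end{enumerate}
\end{remark}

\begin{theorem}[Global stability of dissipative systems]\label{th:diss}
Let Assumption \ref{A3} hold, let $0<p\le q$, and suppose that
\begin{equation}\label{alt}
\text{either $\eps=0$ and Assumption \ref{A4} holds, or $\eps>0$ and the origin is accessible.}
\end{equation}
Then
$$\Lambda(p)<0\iff\text{the scheme is locally $p$-stable}\iff\text{the scheme is globally $p$-stable}.$$
If $\lambda_0<0$, then \eqref{as} holds for every $x$.
\end{theorem}

\begin{corollary}[Mean-square stabilization]\label{cor:main}
Let Assumption \ref{A3} hold.
\begin{enumerate}[(i)]
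\item Let $\eps=0$. If Assumptions \ref{A2} and \ref{A4} hold and $T\ge T_0$, the scheme is globally $2$-stable for every $\tau\in(0,T]$.
\item Let $\eps>0$. The scheme is globally $2$-stable for some pair $(T,\tau)$ if and only if Assumption \ref{A2} holds and the origin is accessible. It is then globally $2$-stable for all $T\ge T_0$ and $\tau\in(0,T]$.
\end{enumerate}
\end{corollary}

So under Assumptions \ref{A2} and \ref{A3}, if any admissible control law stabilizes the system globally, then SMPC with an arbitrarily small dither does so in mean square. The next three examples are scalar, and Assumption \ref{A3} holds in them for every $q$.

\begin{example}[Removing a trap]
Let $b=u+\gamma y^3-y^5$, $\sigma=cy$ and $T\ge T_0$. Take first $c=\eps=0$. For $x>0$ we have $-K_0x\le u\le0$ on $[0,\tau)$, where $K_0=\max|\Theta|$ does not depend on $\gamma$. If $\gamma>1+K_0\sqrt\gamma$, then $[1,\sqrt\gamma]$ is a trap. In contrast, the scheme is globally $2$-stable for every $\gamma$ if $c\ne0$ and $\eps=0$, or if $c=0$ and $\eps>0$.
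\end{example}

\begin{example}[Exponential growth]
Let $b=2y+u-y^3-ye^u$, $\sigma=y$ and $\eps=0$. Then $\Gamma_q\le(q+3)y^2+2yu-2y^4$ for $H=1$. The scheme is globally $2$-stable for $T\ge T_0$, although the drift grows exponentially in the control.
\end{example}

\begin{example}[Stabilization by noise]\label{ex:noise}
Let $b=y+u-y^3$, $\sigma=cy$ and $\eps=0$. Here $\Theta\le0$ and $\lambda_0=1-c^2/2+\tau^{-1}\int_0^\tau\Theta\,dt$. If $c=0$, $G=0$ and $T$ is small, then $\lambda_0>0$ and the origin repels. If $c^2>2$, then \eqref{as} holds for all $x$, $T$, $\tau$ and $G$.
\end{example}

For scalar Brownian motion and $\sigma=Cy$, the condition on the noise cannot be weakened uniformly in the drift.

\begin{proposition}\label{pr:sharp}
Let $d=1$ and $\sigma=Cy$, where neither $C$ nor $-C$ is Hurwitz. For any $A,B$ there is a smooth drift with linearization $Ay+Bu$ such that Assumption \ref{A3} holds for every $q$ and the origin is not accessible.
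\end{proposition}

\subsubsection{Stochastic Model Predictive Control: Linear Growth Case}

In \cite[Theorem 2.2]{LMZ} the modeling error must be small everywhere. Under \eqref{alt}, only its slope at infinity matters.

\begin{theorem}\label{th:lingrowth}
Let $p>0$ and $\Lambda(p)<0$. There is $L_*>0$, depending only on $p$, $\tau$, $\Theta$ and the plant model, with the following property. Suppose that $\rho(y,u)\le L_*(|y|+|u|)+L_0$ for some $L_0\ge0$ and all $(y,u)$. If \eqref{alt} holds, or if $L_0=\eps=0$, then the scheme is globally $p$-stable.
\end{theorem}

\subsection{Main ideas for the proofs}

\begin{enumerate}[(i)]
\item {\bf Theorems \ref{th:linear} and \ref{th:local}.} The error in the gain enters the Lyapunov inequality quadratically and is integrable in time, so its average over a period is $O(1/T)$. Near the origin we truncate the remainders and compare with $\Phi$.
\item {\bf Theorem \ref{th:criterion}.} Conditions (C1) and (C3) make the $p$-th moment contract outside a compact annulus. Without traps, the expected number of visits to the annulus is bounded. The moments are therefore summable in time, and their sum is a strict Lyapunov function.
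\item {\bf Theorems \ref{th:diss} and \ref{th:lingrowth}.} With positive probability the dither imitates any given control, so an accessible system has no trap. Without dither, a short burst of $W$ imitates \eqref{noiseode} and dominates the drift.
\end{enumerate}

\section{Preliminary results}

The lemmas of this section are proved in Section \ref{sec:prelimproofs}.

\subsection{The Riccati equation}\label{sec:ric}

Let $\varphi(x,u)=\ip{Qx}x+\ip{Ru}u$. We recall some classical facts; see \cite[Chapter 6]{YZ} and \cite{SWY}. Completing squares shows that, as long as $\Sigma$ exists,
\begin{equation}\label{value}
\ip{\Sigma(t)x}x=\min_u\E\Big[\int_0^t\varphi(X,u)\,ds+\ip{GX(t)}{X(t)}\Big],
\end{equation}
where $X$ solves \eqref{plant} from $x$ and $u$ is square integrable. Thus $\Sigma$ is nonnegative and locally bounded, hence global.

Suppose that from each $x$ some control gives $\E\int_0^\infty\varphi(X,u)\,ds<\infty$, as is the case under Assumption \ref{A2}. Then the solution with $G=0$ is nondecreasing and bounded, so it converges to an equilibrium $P>0$ of \eqref{riccati}. The equilibrium equation is equivalent to the identity
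\begin{equation}\label{square}
2\ip{Px}{Ax+Bu}+\sum_j\ip{P(C_jx+D_ju)}{C_jx+D_ju}=|\cR(P)^{1/2}(u-\Theta_\infty x)|^2-\varphi(x,u).
\end{equation}
Since $\varphi(x,u)\ge\kappa\ip{Px}x$, the gain $\Theta_\infty$ is stabilizing. So finiteness of the cost is equivalent to Assumption \ref{A2}.

\begin{lemma}\label{lm:ric}
Under Assumption \ref{A2}, $-ge^{-\kappa t}P\le\Sigma(t)-P\le ge^{-\kappa t}P$ for all $t\ge0$.
\end{lemma}

\subsection{Comparison with the linearized closed loop}

In the next lemma, the amplitude $a$ in \eqref{control} may be any nonnegative continuous function.

\begin{lemma}\label{lm:comp}
Let $p>0$ and $N\ge1$. Suppose that $\rho(y,u)\le L(|y|+|u|)+L_0$ and $a(y)\le L|y|+L_0$ everywhere, with $0\le L\le1$ and $L_0\ge0$. Then
\begin{equation}\label{comp}
\E\sup_{t\le N\tau}|Y(t)-\Phi(t)x|^p\le K(L|x|+L_0)^p,\qquad
\E\sup_{t<N\tau}(|Y(t)|+|u(t)|)^p\le K(|x|+L_0)^p .
\end{equation}
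If $\E|\Phi(N\tau)|^p<\gamma$, there is $L_*\in(0,1]$ such that
\begin{equation}\label{contract}
\E|Y(N\tau)|^p\le\gamma|x|^p\qquad\text{whenever }L\le L_*\text{ and }L_0\le L_*|x|.
\end{equation}
The constants $K$ and $L_*$ depend only on $p,N,\tau,\Theta$, the plant model and, for $L_*$, on $\gamma$.
\end{lemma}

\subsection{Events of positive probability}

Write $\|\cdot\|$ for the essential supremum on $[0,t]$.

\begin{lemma}\label{lm:lsc}
Let $x_i\to x$, and let $u_i,u$ be admissible controls such that $\int_0^t|u_i-u|^2ds\to0$ in probability and $(\|u_i\|)_i$ is tight. For every open set $O\subset C([0,t];\R^n)$,
$$\liminf_{i\to\infty}\PP(Y^{x_i,u_i}\in O)\ge\PP(Y^{x,u}\in O).$$
\end{lemma}

\begin{lemma}\label{lm:det}
Let $u^0,w$ be admissible controls, let $t>0$, and let $O\subset\R^n$ be open. Suppose that $\PP(Y^{x,u^0+w}(t)\in O)>0$. Then the deterministic functions $v$ with $\PP(Y^{x,u^0+v}(t)\in O)>0$ form a nonempty open subset of $C_0:=\{v\in C([0,t];\R^m):v(0)=0\}$.
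\end{lemma}

The last lemma is an elementary case of the support theorem \cite{SV}, which we prove for locally Lipschitz coefficients. Let $g_0,\dots,g_d$ be vector fields that are locally Lipschitz in $(t,z)$ for $t\in[0,\tau]$. Let $Z^{s,z}$ solve
\begin{equation}\label{Z}
dZ=g_0(t,Z)\,dt+\sum_jg_j(t,Z)\,dW_j,\qquad Z(s)=z.
\end{equation}

\begin{lemma}\label{lm:fast}
Let $t_0\in[0,\tau]$, let $v$ be a step function, and let $\xi$ solve $\dot\xi=\sum_jv_jg_j(t_0,\xi)$ on $[0,1]$. For each $\delta>0$ there is $\eta>0$ such that
$$\PP\big(|Z^{s,z}(s+h)-\xi(1)|<\delta\big)>0$$
whenever $0<h<\eta$, $t_0\in[s,s+h]\subset[0,\tau]$ and $|z-\xi(0)|<\eta$.
\end{lemma}

\section{Conclusions, perspectives and open problems}

Global moment stability of SMPC splits into a linear condition at the origin, a finite-time moment condition, and a qualitative condition on invariant sets. For dissipative systems, the last one follows from a condition on the noise, or from accessibility once a dither is added. Some questions remain.
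\begin{enumerate}
\item {\bf The global rate.} The rate in \eqref{stable} comes from a compactness argument and is not explicit. By Theorem \ref{th:local} it is at most $-\Lambda(p)$. Its behavior for weak noise or small $\eps$ should be a question of metastability.
\item {\bf Local stability.} We have characterized local $p$-stability only under the hypotheses of Theorem \ref{th:diss}. In general, (C1) is necessary and, by Example \ref{ex:counter}, not sufficient.
\item {\bf Information and constraints.} The predictor uses the increments of $W$, and the controls are unbounded. It would be useful to treat predictors that do not observe $W$, and hard input constraints.
\end{enumerate}

\section{Appendix}

\subsection{Proofs of the main results}

\subsubsection{The linearized closed loop (Theorem \ref{th:linear})}

\begin{proof}[Proof of Theorem \ref{th:linear}]
Let $\Delta=\Sigma-P$. Since $\cS(P)+\cR(P)\Theta_\infty=0$,
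$$\cK(\Sigma)-\Theta_\infty=-\cR(\Sigma)^{-1}\Big[B^\top\Delta+\sum_jD_j^\top\Delta(C_j+D_j\Theta_\infty)\Big].$$
We have $\cR(\Sigma)\ge R$, and Lemma \ref{lm:ric} gives $|\Delta(s)|\le g|P|e^{-\kappa s}$. Put $e(t)=\E\ip{P\Phi(t)x}{\Phi(t)x}$. It\^o's formula and \eqref{square} yield
$$\dot e(t)\le\big(-\kappa+Mg^2e^{-2\kappa(T-t)}\big)e(t),\qquad 0\le t\le\tau .$$
Iterating over periods, we obtain
$$\Lambda(2)\le-\kappa+\frac{Mg^2}{\tau}\int_0^\tau e^{-2\kappa(T-t)}dt.$$
The integrand is increasing. Its mean over $[0,\tau]$ is therefore at most $e^{-2\kappa(T-\tau)}$, and also at most its mean over $[0,T]$, which is less than $1/(2\kappa T)$.
\end{proof}

\subsubsection{Estimates before exit (Theorem \ref{th:local})}

\begin{proof}[Proof of Theorem \ref{th:local}]
For $0<r\le1$, let $\pi_r$ be the radial retraction onto $\{|y|+|u|\le r\}$. Replace each remainder $\rho_0,\dots,\rho_d$ by its composition with $\pi_r$, and replace $a(y)$ by $\eps\min\{|y|,r\}^2$. Call the resulting closed loop $(Y^r,u^r)$. For small $r$ it satisfies the hypotheses of Lemma \ref{lm:comp} with $L_0=0$ and $L=L(r)$, where $L(r)\to0$ as $r\to0$. If $|x|<r$, pathwise uniqueness on successive periods shows that $(Y^r,u^r)$ and $(Y,u)$ have the same exit time $\zeta_r$ and agree up to that time.

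(i) Choose $\mu'\in(\mu,-\Lambda(p))$ and $N$ with $\E|\Phi(N\tau)|^p<\gamma:=e^{-\mu'N\tau}$. Choose $r_0$ with $L(r_0)\le L_*$. By \eqref{contract} and the Markov property, $\E|Y^{r_0}(iN\tau)|^p\le\gamma^i|x|^p$. Applying the second bound in \eqref{comp} on each interval $[iN\tau,(i+1)N\tau)$, we get
$$\E\sup_{t\ge0}e^{\mu t}\big(|Y^{r_0}(t)|+|u^{r_0}(t)|\big)^p\le K\sum_{i\ge0}e^{\mu(i+1)N\tau}\gamma^i|x|^p\le K|x|^p.$$
This gives \eqref{killed}, and \eqref{exit} follows by Markov's inequality.

(ii) Fix $N$ and a unit vector $e$, and let $x=se$ with $s\downarrow0$. Apply \eqref{comp} to $Y^{\sqrt s}$ with exponent $2$ and $N+1$ periods. It shows that $\PP(\zeta_{\sqrt s}\le N\tau)\le Ks$, and hence that
$$\sup_{t\le N\tau}|s^{-1}Y(t)-\Phi(t)e|\to0\quad\text{in probability}.$$
Under the first hypothesis, Fatou's lemma gives $\E|\Phi(N\tau)e|^p\le Ke^{-\mu N\tau}$ with $K$ independent of $N$. Summing over a basis, we obtain $\Lambda(p)\le-\mu$.

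Under the second hypothesis, for every $\ell>0$,
$$\PP(|\Phi(N\tau)e|>\ell)\le\liminf_{s\downarrow0}\PP(\zeta_{\ell s}<\infty)\le K\ell^{-p}.$$
Thus $\sup_N\E|\Phi(N\tau)|^{p'}<\infty$ for $0<p'<p$. So $\Lambda(p')\le0$, and $\Lambda(p)\le0$ by continuity.
\end{proof}

\subsubsection{Absence of traps}

\begin{proposition}\label{pr:notrap}
If \eqref{alt} holds, there is no trap.
\end{proposition}

\begin{proof}
Suppose that $F$ is a trap. Fix $x\in F$, and put $O=\R^n\setminus F$ and $\delta=\operatorname{dist}(0,F)>0$.

{\bf Case 1: $\eps>0$ and the origin is accessible.} We claim that
\begin{equation}\label{noleave}
\PP(Y^{y,v}(\tau)\in O)=0\quad\text{for all $y\in F$ and all bounded deterministic $v$}.
\end{equation}
Suppose this fails for some $y$ and $v$. Put $u^0(t)=\Theta(t)\Phi(t)y$ on $[0,\tau]$, and apply Lemma \ref{lm:det} with $w=v-u^0$. It shows that
$$\psi(v'):=\PP(Y^{y,u^0+v'}(\tau)\in O)$$
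is positive on a nonempty open subset of $C_0$. Now $a(y)>0$, Wiener measure has full support in $C_0$, and $\beta$ is independent of $(W,u^0)$. Conditioning on $\beta$, the closed loop started at $y$ therefore satisfies
$$\PP(Y(\tau)\in O)=\E\,\psi\big(a(y)\beta|_{[0,\tau]}\big)>0.$$
This contradicts the definition of a trap and proves \eqref{noleave}. By the Markov property,
\begin{equation}\label{noleave2}
\PP(Y^{x,v}(k\tau)\in O)=0\quad\text{for all $k$ and all bounded deterministic $v$}.
\end{equation}

Since $Y^{0,0}\equiv0$, Lemma \ref{lm:lsc} gives $\delta'>0$ such that $\PP(\sup_{[0,\tau]}|Y^{y,0}|<\delta)>0$ for $|y|<\delta'$. By accessibility and path continuity, there are a deterministic time $t>0$ and an admissible $w$ with $\PP(|Y^{x,w}(t)|<\delta')>0$. By Lemma \ref{lm:det} with $u^0=0$, we may replace $w$ by a deterministic continuous $v$ on $[0,t]$. Extend $v$ by zero. At the first sampling time $k\tau\ge t$ we have $\PP(|Y^{x,v}(k\tau)|<\delta)>0$, contrary to \eqref{noleave2}.

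{\bf Case 2: $\eps=0$ and Assumption \ref{A4} holds.} On the first period, extended to $t=\tau$ by continuity, the pair $Z=(Y,X)$ solves an equation of the form \eqref{Z} with $Z(0)=(x,x)$. Its coefficients vanish at $Z=0$, and
$$g_j(t,y,y')=\big(\sigma_j(y,\Theta(t)y'),\ (C_j+D_j\Theta(t))y'\big),\qquad 1\le j\le d.$$
It suffices to prove that $\PP(|Y(\tau)|<\delta)>0$.

Suppose first that the $\sigma_j$ are linear. For $Z^{s,z}$ stopped on leaving the unit ball, Gr\"onwall's inequality gives $\E\sup_{[s,\tau]}|Z^{s,z}|^2\le K|z|^2$, uniformly in $s$. Hence there is $\delta'>0$ such that $\PP(|Z^{s,z}(\tau)|<\delta)\ge1/2$ for all $s\in[0,\tau]$ and $|z|<\delta'$. If $y(\cdot)$ solves \eqref{noiseode}, then by linearity $\xi=(y,y)$ solves the equation in Lemma \ref{lm:fast} with $t_0=0$. Choose $v$ so that $|\xi(1)|<\delta'/2$. That lemma gives $\PP(|Z(h)|<\delta')>0$ for small $h$. The Markov property at time $h$ finishes this subcase.

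Suppose next that the $\sigma_j$ do not depend on $u$. There is no explosion on $[0,\tau]$, because $x$ lies in a trap. Pick $z_0=(y_0,y_0')$ in the support of the law of $Z(\tau)$. Choose $v$ so that \eqref{noiseode} steers $y_0$ into $\{|y|<\delta/2\}$. Let $\xi$ be the corresponding solution in Lemma \ref{lm:fast} with $t_0=\tau$ and $\xi(0)=z_0$. It exists on $[0,1]$, since its second component solves a linear equation. Let $\eta$ be given by that lemma for the radius $\delta/2$. By path continuity, $\PP(|Z(\tau-h)-z_0|<\eta)>0$ for small $h$. The lemma and the Markov property at time $\tau-h$ give $\PP(|Y(\tau)|<\delta)>0$.
\end{proof}

\subsubsection{The general criterion (Theorem \ref{th:criterion})}

\begin{proof}[Proof of Theorem \ref{th:criterion}]
Suppose that \eqref{stable} holds globally. Then (C3) is immediate, and (C1) follows from Theorem \ref{th:local}(ii). From a point of a trap $F$ we would have $\E|Y_k|^p\ge\operatorname{dist}(0,F)^p$ for all $k$, so (C2) holds. The closed-loop control is admissible, so the origin is accessible. Conversely, for $\eps>0$, accessibility implies (C2) by Proposition \ref{pr:notrap}. It remains to prove the sufficiency of (C1)--(C3), and \eqref{as}.

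Assume (C1)--(C3). By (C3) there is no explosion. Let $\cT f(x)=\E f(Y_1)$ be the transition operator, write $\PP_x,\E_x$ to display the initial state, and put $V(x)=|x|^p$. Condition (C3) gives $\cT V\le KV$, and it gives $\cT^{N_0}V\le\theta_0V+K$ for some $N_0$ and $\theta_0<1$. Iterating, we find $\theta\in(0,1)$ such that
\begin{equation}\label{ult}
\cT^kV\le K(1+\theta^kV),\qquad k\ge0.
\end{equation}

{\bf Step 1: contraction outside an annulus.} By continuity, $\Lambda(p')<0$ for some $p'>p$. Apply Theorem \ref{th:local}(i) with both exponents, and let $r_0$ be the smaller radius. Put $\zeta=\zeta_{r_0}$. After increasing $\theta<1$ if necessary, path continuity of $Y$ gives, for $|x|<r_0$,
\begin{equation}\label{two}
\E_x[\one_{\{\zeta\ge k\tau\}}V(Y_k)]\le K\theta^kV(x),\qquad\PP_x(\zeta<\infty)\le K|x|^{p'}.
\end{equation}
For any $N\ge1$, decompose according to the period in which $\zeta$ falls. The Markov property, \eqref{ult}, $\cT V\le KV$ and \eqref{two} give
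\begin{align*}
\cT^NV(x)&=\E_x[\one_{\{\zeta\ge N\tau\}}V(Y_N)]+\sum_{k=0}^{N-1}\E_x\big[\one_{\{k\tau\le\zeta<(k+1)\tau\}}\cT^{N-k-1}V(Y_{k+1})\big]\\
&\le K\theta^NV(x)+K\,\PP_x(\zeta<\infty)+K\sum_{k=0}^{N-1}\theta^{N-k-1}\E_x\big[\one_{\{\zeta\ge k\tau\}}\cT V(Y_k)\big]\\
&\le K(N+1)\theta^{N-1}V(x)+K|x|^{p'},
\end{align*}
with $K$ independent of $N$. Fix $N$ so large that the coefficient of $V$ is at most $1/4$, both here and in \eqref{ult} with $k=N$. Since $p'>p$, we get $\cT^NV\le V/2$ for small $|x|$. By \eqref{ult}, the same holds for large $|x|$. So there is an annulus $\fA=\{r_1\le|x|\le r_2\}$, with $0<r_1\le r_0$, such that
\begin{equation}\label{drift}
\cT^NV\le\tfrac12V+K\one_{\fA}.
\end{equation}

{\bf Step 2: visits to the annulus.} By \eqref{exit}, there is $\delta>0$ such that, from any point of $O=\{|y|<\delta\}$, the chain never visits $\fA$ with probability at least $1/2$.

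On $[0,\tau)$ the control is $\Theta\Phi x+a(x)\beta$, which depends continuously on $x$ in the uniform norm. By Lemma \ref{lm:lsc}, $\cT\one_{O'}$ is lower semicontinuous for each open $O'$. Writing $f=\int_0^\infty\one_{\{f>s\}}ds$ and using Fatou's lemma, we see that $\cT$ preserves nonnegative lower semicontinuous functions. Hence
$$F=\{x:\cT^k\one_O(x)=0\text{ for all }k\ge0\}$$
is closed. It does not contain $0$. For $x\in F$ we have $\E_x\sum_k\cT^k\one_O(Y_1)=0$, so $Y_1\in F$ almost surely. By (C2), $F$ is empty.

The open sets $\{x:\max_{k\le l}\cT^k\one_O(x)>1/l\}$ therefore increase to $\R^n$ as $l\to\infty$. One of them contains the compact set $\fA$; fix that $l$. From any point of $\fA$, with probability at least $1/(2l)$, the chain avoids $\fA$ at all times $k\ge l$. Let $\nu=\#\{k\ge0:Y_k\in\fA\}$. The strong Markov property at the $(il+1)$-th visit gives
$$\PP_x(\nu>(i+1)l)\le\Big(1-\frac1{2l}\Big)\PP_x(\nu>il),\qquad i\ge0.$$
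Consequently $\E_x\nu\le2l^2$ for every $x$.

{\bf Step 3: summation.} Let $\iota$ be the first $i\ge0$ with $Y_{iN}\in\fA$. By \eqref{drift}, $V(Y_{(i\wedge\iota)N})$ is a supermartingale, so $\PP_x(\iota<\infty)\le V(x)/r_1^p$. Step 2 and the strong Markov property give
$$\sum_{i\ge0}\cT^{iN}\one_\fA\le2l^2r_1^{-p}\,V.$$
The partial sums $S_I=\sum_{i\le I}\cT^{iN}V$ are finite. By \eqref{drift} and the last bound, they satisfy $S_I\le V+\frac12S_I+KV$. Thus $S=\sum_{i\ge0}\cT^{iN}V$ satisfies $V\le S\le K_*V$ for some $K_*>1$, and
$$\cT^NS=S-V\le(1-1/K_*)S.$$
It follows that $\cT^{iN}V\le K_*(1-1/K_*)^iV$. The first bound in (C3) extends this to all times, which proves \eqref{stable}.

{\bf Step 4: the almost sure rate.} Let $0<p''\le p$, so that $\Lambda(p'')<0$, and let $0<\mu<-\Lambda(p'')$. Consider the event
$$E=\Big\{\limsup_{t\to\infty}t^{-1}\log|Y(t)|>-\mu/p''\Big\}.$$
By \eqref{killed} and \eqref{exit}, $\PP_x(E)\le K|x|^{p''}$ for small $x$, and hence for all $x$ after enlarging $K$. The event is invariant under time shifts, so $\PP_x(E)\le K\E_x|Y_k|^{p''}\to0$ as $k\to\infty$. Letting $\mu\uparrow-\Lambda(p'')$ and then $p''\downarrow0$ along sequences gives \eqref{as}.
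\end{proof}

\subsubsection{Dissipative case and linear growth case}

\begin{proof}[Proof of Theorem \ref{th:diss}]
Global stability implies local stability, which implies $\Lambda(p)<0$ by Theorem \ref{th:local}(ii). Proposition \ref{pr:notrap} gives (C2). By Theorem \ref{th:criterion} and Jensen's inequality, the equivalence follows once (C3) is proved with exponent $q$.

Let $U(y)=\ip{Hy}y^{q/2}$, and let $\mathcal L$ be the generator of \eqref{sys} with control value $u$. The Cauchy--Schwarz inequality for $\ip{H\cdot}\cdot$ gives
\begin{equation}\label{LU}
\mathcal LU\le\tfrac q2\ip{Hy}y^{q/2-1}\,\Gamma_q(y,u).
\end{equation}
We have
\begin{equation}\label{quad}
\Gamma_q(y,u)\le K(|y|^2+|u|^2),
\end{equation}
by Assumption \ref{A1} when $|y|+|u|\le1$ and by Assumption \ref{A3} otherwise. Hence $\mathcal LU\le K(U+|u|^q)$. Since $a(x)\le\eps|x|$,
\begin{equation}\label{umom}
\E\sup_{t<\tau}|u(t)|^q\le K|x|^q .
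\end{equation}
It\^o's formula, localization and Gr\"onwall's inequality now exclude explosion and give the first half of (C3).

For the second half, insert Assumption \ref{A3} into \eqref{LU}. By Young's inequality and $\alpha\ge1$, there are $c,c'>0$, depending only on $q$ and $H$, such that for all small $\eta$
$$\mathcal LU\le-c\alpha U+c'\alpha\eta|u|^q+K'_\eta .$$
Apply It\^o's formula to $e^{c\alpha t}U(Y(t))$, and use localization and \eqref{umom}. This gives
$$\E U(Y(\tau))\le(e^{-c\tau}+K\eta)U(x)+K'_\eta/c,$$
with $K$ independent of $\eta$. Fix $\eta$ so that $\theta:=e^{-c\tau}+K\eta<1$. Iteration gives $\E U(Y_N)\le\theta^NU(x)+K$. Since $U$ is comparable to $|y|^q$, the second half of (C3) holds for large $N$.

Finally, if $\lambda_0<0$, then $\Lambda(p)<0$ for all small $p$. The scheme is globally $p$-stable for such $p$, and \eqref{as} follows from Theorem \ref{th:criterion}.
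\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The sufficiency statements follow from Theorems \ref{th:linear} and \ref{th:diss} with $p=2$. Conversely, let the scheme be globally $2$-stable. Then the origin is accessible and $\Lambda(2)<0$. So the control $\Theta(t\bmod\tau)\Phi(t)x$ has finite infinite-horizon cost for the plant model. Assumption \ref{A2} follows, as recalled in Section \ref{sec:ric}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lingrowth}]
Choose $N$ and $\gamma$ with $\E|\Phi(N\tau)|^p<\gamma<1$, and take $L_*$ from Lemma \ref{lm:comp}. The bound on $\rho$ and Assumption \ref{A1} give $|b|+\sum_j|\sigma_j|\le K(|y|+|u|)$. So \eqref{quad} holds with $H=I$ and $q=\max\{p,2\}$, and the first half of (C3) follows as above. The second half follows from \eqref{contract}, with $L_0$ replaced by $\max\{L_0,\eps\}$. Under \eqref{alt}, Proposition \ref{pr:notrap} gives (C2). If $L_0=\eps=0$, then \eqref{contract} holds for all $x$, which also excludes traps. Theorem \ref{th:criterion} now applies.
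\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
We first choose $H>0$ and an orbit $\mathcal O=\{e^{sC}y_0:s\in\R\}$. Write $\omega(y)=\ip{HCy}y/|y|^2$.

If $C$ has an eigenvalue on the imaginary axis, take $H=I$ and a compact orbit with $y_0\ne0$. Otherwise $\R^n=E^+\oplus E^-$, where the unstable and stable subspaces of $C$ are both nontrivial. By Lyapunov's theorem, we can choose $H$ so that these subspaces are $H$-orthogonal and $\pm\omega>0$ on $E^\pm\setminus\{0\}$. Take $y_0$ with both components nonzero. As $s\to\pm\infty$, one component of $e^{sC}y_0$ tends to infinity and the other to zero.

In both cases we can rescale $y_0$ so that $\mathcal O\subset\{|y|\ge1\}$. There are then $\ell\ge1$ and $c>0$ such that $|\omega|\ge c$ on $\mathcal O\cap\{|y|\ge\ell\}$. In the compact case we take $\ell$ so large that this set is empty.

Choose smooth functions $\chi_0,\chi_1,\psi$ with values in $[0,1]$ as follows. The function $\chi_0$ equals $1$ near $0$ and vanishes for $|y|\ge1$. The function $\chi_1$ vanishes for $|y|\le\ell$ and equals $1$ for $|y|\ge2\ell$. The function $\psi$ is supported in $(-c,c)$, and $\psi(0)=1$. Define
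$$b(y,u)=\chi_0(y)(Ay+Bu)+\tfrac12(1-\chi_0(y))C^2y-\chi_1(y)|y|^2\big[\omega(y)Cy+\psi(\omega(y))y\big].$$
Since $\inf_s\,(s^2+\lambda_{\min}(H)\psi(s))>0$, we have $\Gamma_q\le K(1+|y|^2+|u|)-c'|y|^4$ for some $c'>0$. So Assumption \ref{A3} holds for every $q$.

On $\mathcal O$ the drift equals $\frac12C^2y-f(y)Cy$, where $f=\chi_1|y|^2\omega$, whatever the control. By It\^o's formula, the solution from $y_0$ is $e^{s(t)C}y_0$, where $ds=-f(e^{sC}y_0)\,dt+dW$ and $s(0)=0$. In the compact case $s=W$. In the other case an explosion of $s$ would be an explosion of the state. So the state stays in $\mathcal O$ throughout its lifetime, and the origin is not accessible.
\end{proof}

\subsection{Proofs of the preliminaries}\label{sec:prelimproofs}

\begin{proof}[Proof of Lemma \ref{lm:ric}]
For $c\ge-1$ put $\vartheta(t)=1+ce^{-\kappa t}$. Apply It\^o's formula to $\vartheta(t-s)\ip{PX(s)}{X(s)}$ and use \eqref{square}. For every square integrable control,
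\begin{multline*}
\E\Big[\int_0^t\varphi(X,u)\,ds+(1+c)\ip{PX(t)}{X(t)}\Big]=\vartheta(t)\ip{Px}x\\
+\E\int_0^t\Big[\vartheta(t-s)|\cR(P)^{1/2}(u-\Theta_\infty X)|^2+\big(1-\vartheta(t-s)\big)\big(\varphi(X,u)-\kappa\ip{PX}X\big)\Big]ds .
\end{multline*}
Take $c=-\min\{g,1\}$. Then $G\ge(1+c)P$ and $0\le\vartheta\le1$, so the last integrand is nonnegative. By \eqref{value}, $\Sigma(t)\ge\vartheta(t)P\ge(1-ge^{-\kappa t})P$.

Now take $c=g$ and $u=\Theta_\infty X$. Then $G\le(1+c)P$ and the last integrand is nonpositive. Hence $\Sigma(t)\le(1+ge^{-\kappa t})P$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:comp}]
By Jensen's inequality it is enough to prove \eqref{comp} for $p\ge2$. Let $N=1$. On $[0,\tau)$ we have $u=\Theta\Phi x+a(x)\beta$, so $\E\sup|u|^p\le K(|x|+L_0)^p$. The coefficients are bounded by $K(|y|+|u|+L_0)$. The Burkholder--Davis--Gundy and Gr\"onwall inequalities therefore give the same bound for $\E\sup|Y|^p$. The difference $e=Y-\Phi x$ starts at zero and solves
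$$de=\big(Ae+a(x)B\beta+\rho_0(Y,u)\big)dt+\sum_j\big(C_je+a(x)D_j\beta+\rho_j(Y,u)\big)dW_j .$$
The forcing terms have $p$-th moments at most $K(L|x|+L_0)^p$. The same two inequalities give the first bound in \eqref{comp}.

For general $N$, put $\Phi_k(t)=\Phi(t)\Phi(k\tau)^{-1}$, which is independent of $\mathcal F_{k\tau}$ for $t\ge k\tau$. On $[k\tau,(k+1)\tau]$,
$$Y(t)-\Phi(t)x=\big(Y(t)-\Phi_k(t)Y_k\big)+\Phi_k(t)\big(Y_k-\Phi(k\tau)x\big).$$
Applying the case $N=1$ conditionally on $\mathcal F_{k\tau}$ proves both bounds by induction.

Under the conditions in \eqref{contract}, $\E|Y(N\tau)-\Phi(N\tau)x|^p\le K(2L_*)^p|x|^p$. For small $L_*$, \eqref{contract} follows from Minkowski's inequality if $p\ge1$, and from subadditivity of $s\mapsto s^p$ if $p<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:lsc}]
Compose the coefficients with the projections of $y$ and $u$ onto the balls of radius $\ell$. This makes them bounded and globally Lipschitz. Let $Y_i^\ell$ and $Y^\ell$ be the corresponding solutions for $(x_i,u_i)$ and $(x,u)$. The projected controls converge in $L^2(dt\otimes d\PP)$, so $\E\|Y_i^\ell-Y^\ell\|^2\to0$.

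Let $O_\ell=O\cap\{\|\cdot\|<\ell\}$. On $\{\|u_i\|\le\ell\}$, pathwise uniqueness shows that $Y_i^\ell\in O_\ell$ if and only if $Y^{x_i,u_i}\in O_\ell$. The same holds for $(x,u)$. The portmanteau theorem gives
$$\liminf_i\PP(Y^{x_i,u_i}\in O)\ge\PP(Y^{x,u}\in O_\ell)-\PP(\|u\|>\ell)-\sup_i\PP(\|u_i\|>\ell).$$
Let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:det}]
By Lemma \ref{lm:lsc}, we may replace $w$ by a bounded truncation and keep the probability positive. A bounded progressively measurable process is an $L^2(dt\otimes d\PP)$ limit of uniformly bounded adapted step processes with deterministic time grids. By rounding, each of these can be taken to have finitely many values. Using Lemma \ref{lm:lsc} again, we may thus assume that $w$ has only finitely many possible paths $v^1,\dots,v^I$ on $[0,t]$.

By pathwise uniqueness, $Y^{x,u^0+w}$ and $Y^{x,u^0+v^i}$ agree until the stopping time $\inf\{s:\int_0^s|w-v^i|>0\}$. In particular they agree on $[0,t]$ on the event $\{w=v^i\}$. Hence
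$$0<\PP(Y^{x,u^0+w}(t)\in O)\le\sum_{i=1}^I\PP(Y^{x,u^0+v^i}(t)\in O),$$
and one of the terms is positive. The corresponding $v^i$ is an $L^2$ limit of a uniformly bounded sequence in $C_0$. By Lemma \ref{lm:lsc}, the set in the statement is nonempty. It is open by the same lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:fast}]
We may assume $\delta<1$. Modify the fields at distance greater than $1$ from the path $\xi([0,1])$ so that they become bounded and Lipschitz. By the Cameron--Martin theorem, there is a probability $\widehat\PP$, equivalent to $\PP$, under which
$$\widehat W(r)=h^{-1/2}\Big(W(s+hr)-W(s)-\int_0^rv(r')\,dr'\Big),\qquad 0\le r\le1,$$
is a Brownian motion. For the modified fields, $\widehat Z(r)=Z^{s,z}(s+hr)$ solves
$$d\widehat Z=\sum_jv_jg_j(s+hr,\widehat Z)\,dr+h\,g_0(s+hr,\widehat Z)\,dr+\sqrt h\sum_jg_j(s+hr,\widehat Z)\,d\widehat W_j .$$
Since $|s+hr-t_0|\le h$, Gr\"onwall's inequality gives, for $h\le1$,
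$$\widehat\E\sup_{r\le1}|\widehat Z(r)-\xi(r)|^2\le K\big(|z-\xi(0)|^2+h\big),$$
with $K$ independent of $s,h,z$. For small $\eta$ the right side is less than $\delta^2$. The event $\{\sup_r|\widehat Z-\xi|<\delta\}$ then has positive probability under $\widehat\PP$, and hence under $\PP$. On this event the modified and original solutions coincide.
\end{proof}

\end{document}
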